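# Distributed Adaptive Attitude Tracking of Multiple Spacecraft under Delay: An Entropy Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper determines which reference attitudes can be followed by spacecraft with unknown inertias when all information from neighbors is delayed. Attitudes are Modified Rodrigues Parameters, the reference and its first two derivatives have a known bound, and the directed graph is fixed and rooted at the leader. Each spacecraft measures its own state and, with a known delay, a weighted average of its neighbors' attitudes. Suppose that the reference is measured with a small error and the followers exactly. Then a compact shift-invariant class of references can be tracked with arbitrarily small mean-square error, uniformly over all graphs, if and only if it has zero topological entropy. One controller serves all such classes, without messages and without a model of the leader or the graph. For a stationary random reference, the best graph-independent accuracy tends, as the measurement error tends to zero, to the distance between the reference and its Pinsker projection. A controller tuned to the law of the reference attains this value, and the universal controller is within a factor of two. A further controller, given exact measurements, tracks every almost periodic reference asymptotically. The controllers use unbounded memory.

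## 1. Introduction

A basic task in cooperative control is to make a network follow a moving reference that only some of its members can see. Li and Duan [1], building on Ren [2], treat this task for spacecraft with unknown inertias on general directed graphs. Each spacecraft adaptively tracks the average attitude of its neighbors. The design needs no model of the leader and no gain condition involving the graph. However, it feeds forward the *present* accelerations of the neighbors. On a graph with cycles the torques are therefore defined through an algebraic loop, a difficulty studied for related schemes in [3]. With any positive delay the required signals are unavailable. This raises the question of which references can still be tracked by such a model-free, graph-free design.

Later work avoids the loop in several ways. Discontinuous feedback tracks a leader with a bounded unknown input from undelayed measurements [4]. Internal models and distributed observers use a linear model of the leader [5, 6]. Adaptive observers allow unknown frequencies [7]. Their extension to general directed graphs [8] assumes a known number of sinusoids, undelayed exchange of observer states, and gains computed from the graph. Under delay, one can synchronize to lagged copies of the reference [9] or pass model-based predictions through the network [10]. For a single plant, prescribed frequencies of an almost periodic signal are rejected in [11]. Linear predecessor following is known to amplify errors along a chain [12].

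This paper keeps the averaged information of [1], restricts it to attitudes, and delays it by an arbitrary known time. The graph is fixed, and a bound on the reference and its first two derivatives is known. Let $\delta_0$ bound the error in the measured reference, and suppose for now that all other measurements are exact. The results are as follows.

1. One controller tracks every reference from every class of zero topological entropy, on every rooted graph, with root-mean-square error at most $\delta_0$ (Theorem 1). For a class of positive entropy and any $\delta_0>0$, the worst-case error on long chains stays above a positive constant independent of $\delta_0$. This holds even with messages and full knowledge of the model (Corollary 2).
2. For a stationary random reference, the best accuracy that holds on all graphs lies between $\Delta$ and $\Delta+\delta_0$ for every $\delta_0>0$. Here $\Delta$ is the distance from the reference to its zero-entropy part (Theorems 2 and 3).
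3. One controller achieves asymptotic tracking in the sense of [1] for every almost periodic reference when $\delta_0=0$ (Theorem 4). The frequencies are unknown and may be infinite in number.

Errors in measuring the other followers add an explicit graph-dependent term.

The main device is a causal predictor whose gain is at most one *around every admissible reference simultaneously*, for every input signal. Such predictors can be connected through any rooted graph. Unit gain around the signals of a given linear regression model is the $H^\infty$ property of the LMS filter [13]. Our constructions use exponentiated-gradient weights [14], interleaving against delay [15], McShane's extension formula [16], Ilmanen's insertion lemma [17], and the Slotine–Li controller [18]. The link between entropy and the prediction of a single sequence is classical [19]. Entropy also governs data rates in control [20] and, through the unstable eigenvalues, linear consensusability [21]. To our knowledge, the network results above are new.

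Section 2 formulates the problem. Section 3 constructs the universal controller, and Section 4 finds the optimal accuracy. Section 5 treats asymptotic tracking. Examples and conclusions are given in Sections 6 and 7.

Throughout, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, $\#D$ is the cardinality of $D$, and $\mathbf 1$ is the vector of ones. For a possibly random signal $g$,
$$\|g\|_T^2=\int_0^T|g|^2dt,\qquad \operatorname{rms}(g)=\limsup_{T\to\infty}\big(\mathbb E\|g\|_T^2/T\big)^{1/2}.$$

## 2. Preliminaries and Problem Formulation

As in [1], spacecraft $i=1,\dots,N$ obeys
$$J_i\dot\omega_i=(J_i\omega_i)\times\omega_i+u_i,\qquad \dot\sigma_i=G(\sigma_i)\omega_i. \tag{1}$$
Here $\sigma_i\in\mathbb R^3$ is the vector of Modified Rodrigues Parameters (MRPs), and $4G(\sigma)\omega=(1-|\sigma|^2)\omega+2\sigma\times\omega+2\sigma\sigma^T\omega$. The matrix $G$ is smooth and invertible. The inertias $J_i$ are constant, positive definite and unknown. The initial states are arbitrary and nonrandom.

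Fix $B>0$ and put $b=\sqrt3B$. The reference $r$ belongs to the set $\mathcal B$ of $C^1$ functions $\mathbb R\to\mathbb R^3$ with Lipschitz derivative and
$$|r|_\infty\le B,\qquad|\dot r|_\infty\le B,\qquad|\ddot r|_\infty\le B\quad\text{a.e.}$$
This set is convex, shift-invariant, and compact under locally uniform convergence.

The leader is node $0$. The weights $p_{ij}\ge0$ satisfy $\sum_{j=0}^Np_{ij}=1$, and there is an edge from $j$ to $i$ when $p_{ij}>0$. All graphs are *rooted*: every follower can be reached from node $0$. Spacecraft $i$ observes
$$y_i=\sum_{j=1}^Np_{ij}\sigma_j+p_{i0}(r+d_0)+d_i,\qquad |d_0|\le\delta_0,\quad |d_i|\le\delta. \tag{2}$$
The errors $d_0,d_i$ are measurable and otherwise arbitrary. Fix a delay $\tau>0$.

**Definition 1.** A *local controller* computes $u_i(t)$ from $(\sigma_i,\omega_i)$ on $[0,t]$ and $y_i$ on $[0,t-\tau]$. The rule is the same for all spacecraft and does not depend on $N$, the graph, the inertias, $\delta_0$ or $\delta$.

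A *general scheme* is any measurable causal design in which the leader supplies only $r+d_0$ and information takes time at least $\tau$ to cross each edge. It may exchange arbitrary messages. It may also know the graph, the inertias, and the class or law of $r$.

Let $P=(p_{ij})_{i,j\ge1}$. Rootedness implies that $P$ has spectral radius less than one. Define $h=(I-P)^{-1}\mathbf 1$. Thus $h_i$ is the mean time for the Markov chain $(p_{ij})$ to reach $0$ from $i$.

**Lemma 1.** If real numbers satisfy $E_i\le\sum_{j\ge1}p_{ij}E_j+p_{i0}\alpha+\beta$ for all $i$, then $E_i\le\alpha+h_i\beta$.

**Proof.** The hypothesis reads $(I-P)E\le\alpha(I-P)\mathbf 1+\beta\mathbf 1$. Multiply by the nonnegative matrix $(I-P)^{-1}=\sum_kP^k$. ∎

Each spacecraft will generate a command $z$ and follow it with a Slotine–Li law. Dropping the index $i$, set
$$e=\sigma-z,\qquad \omega^c=G^{-1}(\sigma)(\dot z-e),\qquad \nu=\omega-\omega^c,\qquad s=\dot e+e=G\nu.$$
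Let $\theta\in\mathbb R^6$ list the independent entries of $J$. Define the known matrix $Y$ by $Y\theta=J\dot\omega^c-(J\omega)\times\omega^c$, and apply
$$u=Y\hat\theta-G^Ts,\qquad \dot{\hat\theta}=-Y^T\nu. \tag{3}$$

**Lemma 2.** Let $z$ be $C^1$ with Lipschitz derivative, $z(0)=\dot z(0)=0$, and $|z|,|\dot z|,|\ddot z|\le Z$. Then the solution of (1), (3) exists for all $t\ge0$, and $e,\dot e\to0$. The signals $\sigma,\dot\sigma,\ddot\sigma,\hat\theta,u$ and the integral $\int_0^\infty|e|^2dt$ have bounds depending only on $Z$, $J$ and the initial state.

**Proof.** We have $J\dot\nu=(J\omega)\times\nu+Y(\hat\theta-\theta)-G^Ts$. Hence $V=\frac12\nu^TJ\nu+\frac12|\hat\theta-\theta|^2$ satisfies $\dot V=-|s|^2$, which bounds $\nu$ and $\hat\theta$. Since $\frac d{dt}|e|^2\le-|e|^2+|s|^2$,
$$|e(t)|^2+\|e\|_t^2\le|e(0)|^2+V(0).$$
This bounds $\sigma$, and then successively $\omega^c,\omega,\dot\sigma,\dot\omega^c,Y,u$ and $\ddot\sigma$. The solution is therefore global. Barbalat's lemma gives $e\to0$ and then $\dot e\to0$. ∎

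**Remark 1.** Every command constructed below satisfies Lemma 2 with $Z$ depending only on $B$ and $\tau$, whatever the input $y_i$. Its restriction to $[0,t]$ depends only on $y_i$ on $[0,t-\tau]$. The network is therefore well posed by the method of steps. The torque bound of each spacecraft is independent of the graph and of the other spacecraft.

We next recall some ergodic theory [22]. A *class* is a nonempty compact set $X\subset\mathcal B$ invariant under all time shifts. It has *zero topological entropy* if, for each $\varepsilon>0$, its members can be approximated within $\varepsilon$ on $[0,S]$ by a set of $e^{o(S)}$ functions as $S\to\infty$.

A *stationary reference* is a random element of $\mathcal B$ whose law is invariant under all shifts. A finite-valued measurable function $\xi_0$ of $r$ generates the sequence $\xi_j=\xi_0(r(j+\cdot))$, $j\in\mathbb Z$. The *Pinsker algebra* $\Pi$ is the largest invariant σ-algebra such that the Shannon entropy $H(\xi_0,\dots,\xi_{n-1})$ is $o(n)$ whenever $\xi_0$ is $\Pi$-measurable. It is invariant under all real shifts, because they commute with the unit shift. The law has zero entropy exactly when $r$ is $\Pi$-measurable. We use two standard theorems.

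**Fact 1** (variational principle). A class of positive topological entropy carries a stationary law of positive entropy.

**Fact 2** (Pinsker, Rokhlin–Sinai). For any finite-valued sequence $(\xi_j)$ as above, let $\mathcal H_k$ be generated by $\xi_j$, $j\le k$. Then $\bigcap_k\mathcal H_k\subset\Pi$ up to null sets.

Define the *Pinsker projection* of $r$ and its distance from $r$ by
$$\bar r(t)=\mathbb E[r(t)\mid\Pi],\qquad \Delta=\big(\mathbb E|r(0)-\bar r(0)|^2\big)^{1/2}. \tag{4}$$
Using a regular conditional law gives $\bar r\in\mathcal B$, since $\mathcal B$ is compact and convex. The pair $(r,\bar r)$ is stationary, and $\Delta=0$ exactly when the law has zero entropy.

**Lemma 3.** Let $g$ be a member of a class of zero topological entropy, or let $g=\bar r$. For each $\varepsilon>0$ and all sufficiently large $S$, there is a finite set $D\subset\mathcal B$ with
$$\ln\#D\le\varepsilon S,\qquad \mathbb E\min_{a\in D}\|g(t_0+\cdot)-a\|_S^2\le\varepsilon^2S\quad\text{for all }t_0.$$

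**Proof.** The first case follows from the definition and shift invariance.

In the second case, partition $\mathcal B$ into finitely many Borel cells of uniform diameter at most $\varepsilon/2$ on $[0,1]$. Let $\xi_j$ be the cell of $\bar r(j+\cdot)$. The string $(\xi_0,\dots,\xi_{\lceil S\rceil-1})$ has entropy $o(S)$. At most $e^{\varepsilon S}$ strings have probability at least $e^{-\varepsilon S}$. By Markov's inequality, the others have total probability at most $o(S)/(\varepsilon S)$. Let $D$ contain one path for each string of the first kind. The expected squared error is at most $\varepsilon^2S/4+4b^2S\,o(1)$. Stationarity covers all $t_0$. ∎

## 3. Distributed Adaptive Tracking of Zero-Entropy References

This section constructs a predictor that maps the observation $y=y_i$ to the command $z=z_i$.

Fix $\ell\ge\tau$. Let $\chi(t)=\sin^2(\pi t/2)$ on $[0,2]$ and $\chi=0$ elsewhere, and put $\chi_n(t)=\chi(t/\ell-n)$ for $n\ge0$. The support $[n\ell,(n+2)\ell]$ is called block $n$, and $\int\chi_n=\ell$. For functions $f,g$ and for a sequence of functions $x=(x_n)$, write
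$$\langle f,g\rangle_n=\int\chi_nf^Tg\,dt,\qquad \|f\|_{(n)}^2=\langle f,f\rangle_n,\qquad \|x\|_{[L]}^2=\sum_{n<L}\|x_n\|_{(n)}^2.$$
A single function is regarded as a constant sequence.

A *word* is a sequence $f=(f_n)$ in $\mathcal B$. A *dictionary* is a countable list of words with positive weights $w(f)$ summing to one. Given $\gamma\in(0,1]$, set $\eta=\gamma/(b^2\ell)$ and $w_0=w_1=w_2=w$. The predictor is
$$x_n=\sum_fw_n(f)f_n,\qquad w_{n+3}(f)=\frac{w_n(f)}{Z_n}\,e^{\eta\langle y-x_n,\,f_n-x_n\rangle_n},\qquad z=\sum_n\chi_nx_n, \tag{5}$$
where $Z_n$ normalizes the weights.

The function $x_{n+3}$ uses $y$ up to time $(n+2)\ell$ and is first needed at time $(n+3)\ell$. Thus the delay is respected. Each $x_n$ lies in $\mathcal B$, so $|z|\le b$ and the assertions of Remark 1 hold.

Let $L\ge1$ and $T=(L+1)\ell$. The sum $\sum_{n<L}\chi_n$ is at most one, vanishes outside $[0,T]$, and equals one on $[\ell,L\ell]$. By convexity, for $g\in\mathcal B$ and any function $q$,
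$$\|z-g\|_T^2\le\|x-g\|_{[L]}^2+8b^2\ell,\qquad \|q\|_{[L]}\le\|q\|_T. \tag{6}$$

**Lemma 4.** For every locally bounded input $y$, every word $f$ of the dictionary and every $L$,
$$\sum_{n<L}\langle y-x_n,f_n-x_n\rangle_n\le\frac{3b^2\ell}{\gamma}\ln\frac1{w(f)}+\frac\gamma2\|y-x\|_{[L]}^2. \tag{7}$$

**Proof.** When $f$ is drawn from $w_n$, the variable $\langle y-x_n,f_n-x_n\rangle_n$ has mean zero. It lies in an interval of length $2b\sqrt\ell\,\|y-x_n\|_{(n)}$. Hoeffding's lemma gives
$$\ln Z_n\le\tfrac12\eta^2b^2\ell\|y-x_n\|_{(n)}^2=\tfrac12\eta\gamma\|y-x_n\|_{(n)}^2.$$
Iterate (5) over the indices $n<L$ in one residue class modulo three. The final weight of $f$ is at most one, so over that class
$$\eta\sum\langle y-x_n,f_n-x_n\rangle_n\le\ln\frac1{w(f)}+\sum\ln Z_n.$$
Add the three classes and divide by $\eta$. ∎

For $g\in\mathcal B$, define its cost in the dictionary by
$$\kappa_L(g)=\inf_f\Big\{2\|f-g\|_{[L]}+b\sqrt{6\ell\ln(1/w(f))}\Big\}.$$

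**Lemma 5.** Let every spacecraft use (3) and (5) with $\gamma=1$. For all $r,g\in\mathcal B$ and $T=(L+1)\ell$,
$$\|\sigma_i-g\|_T\le\|r-g\|_T+(\delta_0+h_i\delta)\sqrt T+h_i\big(\kappa_L(g)+C_0\big). \tag{8}$$
The constant $C_0$ depends only on $B,\tau,\ell$, the inertias and the initial states.

**Proof.** Combine (7) with the identity
$$\|x_n-f_n\|_{(n)}^2-\|y-f_n\|_{(n)}^2=2\langle y-x_n,f_n-x_n\rangle_n-\|y-x_n\|_{(n)}^2.$$
The terms $\|y-x\|_{[L]}^2$ cancel, leaving the unit-gain inequality
$$\|x-f\|_{[L]}^2\le\|y-f\|_{[L]}^2+6b^2\ell\ln(1/w(f)).$$
The triangle inequality gives $\|x-g\|_{[L]}\le\|y-g\|_{[L]}+\kappa_L(g)$. By (6) and Lemma 2,
$$\|\sigma_i-g\|_T\le\|y_i-g\|_T+\kappa_L(g)+C_0.$$
By (2),
$$\|y_i-g\|_T\le\sum_{j\ge1}p_{ij}\|\sigma_j-g\|_T+p_{i0}\big(\|r-g\|_T+\delta_0\sqrt T\big)+\delta\sqrt T.$$
Lemma 1 now yields (8). ∎

It remains to choose one dictionary for all references. Take $\ell=\tau$, $\gamma=1$, and a countable dense set $Q\subset\mathcal B$. Assign positive numbers $c_{k,D}$, summing to one, to the pairs consisting of an integer $k\ge1$ and a finite nonempty set $D\subset Q$. For each pair, each $M\ge1$ and each string $(a_0,\dots,a_{M-1})\in D^M$, include the word
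$$f_n=a_j(\cdot-jk\tau)\quad\text{for }jk\le n<(j+1)k,\qquad f_n=0\quad\text{for }n\ge Mk,$$
with weight
$$w(f)=\frac{c_{k,D}}{M(M+1)(\#D)^M}.$$
We call (3), (5) with these choices the *universal controller*. It depends only on $B$ and $\tau$.

**Theorem 1.** On every rooted graph, for all inertias and initial states, the universal controller has the following properties.

(a) If $r$ belongs to a class of zero topological entropy, then $\operatorname{rms}(\sigma_i-r)\le\delta_0+h_i\delta$.

(b) If $r$ is any stationary reference, then $\operatorname{rms}(\sigma_i-r)\le2\Delta+\delta_0+h_i\delta$.

Whenever the right side is zero, also $\operatorname{rms}(\dot\sigma_i-\dot r)=0$.

**Proof.** Let $g=r$ in case (a) and $g=\bar r$ in case (b). We first show that $\mathbb E\kappa_L(g)^2=o(L)$.

Fix $\varepsilon>0$, and take $S=(k+1)\tau$ and $D$ from Lemma 3. By density we may assume $D\subset Q$, with the error bound $4\varepsilon^2S$. Put $M=\lceil L/k\rceil$. Let $a_j\in D$ be nearest to $g(jk\tau+\cdot)$ in $\|\cdot\|_S$, and let $f$ be the resulting word. The blocks with $jk\le n<(j+1)k$ lie in $[jk\tau,jk\tau+S]$. Hence
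$$\mathbb E\|f-g\|_{[L]}^2\le4\varepsilon^2SM,\qquad \ln\frac1{w(f)}\le\varepsilon SM+\ln\frac{M(M+1)}{c_{k,D}}.$$
Since $SM\le2\tau L+S$ and $\varepsilon$ is arbitrary, the claim follows.

Inequality (8) holds for every path. Take its mean-square norm, divide by $\sqrt T$, and let $L\to\infty$. All signals are bounded, so times between multiples of $\tau$ do not affect the limit. We obtain
$$\operatorname{rms}(\sigma_i-g)\le\operatorname{rms}(r-g)+\delta_0+h_i\delta.$$
This proves (a), and it proves (b) because $\operatorname{rms}(r-\bar r)=\Delta$.

Finally, $q=\sigma_i-r$ and its first two derivatives are bounded. Integration by parts gives $\|\dot q\|_T^2\le C+C\sqrt T\|q\|_T$, which proves the last assertion. ∎

**Remark 2.** Unlike the observers in [6–8], this controller exchanges no internal states and assumes no generating model. The error in the measured reference enters with coefficient one, however many followers it passes through.

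## 4. Optimal Graph-Independent Accuracy

This section shows that zero entropy is necessary and that $\Delta$ is the exact limit of accuracy.

For a signal $q$ with given bounds on $|q|$ and $|\dot q|$, and for $\rho>0$, let $q^\rho(t)$ be $q(\lfloor mt\rfloor/m)$ rounded to a finite grid. Choose the integer $m$ and the grid so that $|q^\rho-q|\le\rho$. If $q=r$ or $q=r-\bar r$, the restrictions of $q^\rho(j+\cdot)$ to $[0,1)$ form a sequence to which Fact 2 applies.

**Theorem 2.** Let $r$ be a stationary reference, $\delta_0>0$, $\delta=0$ and $d_0=r^{\delta_0}-r$. There are nondecreasing numbers $\Delta_k$, with $\lim_k\Delta_k\ge\Delta$, such that under every general scheme each follower at distance $k$ from the leader satisfies
$$\liminf_{T\to\infty}\mathbb E\|\sigma_i-r\|_T^2/T\ge\Delta_k^2. \tag{9}$$

**Proof.** Let $\mathcal A_t$ be generated by $r^{\delta_0}$ on $(-\infty,t]$. The attitude $\sigma_i(t)$ is $\mathcal A_{t-k\tau}$-measurable. Therefore
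$$\mathbb E|\sigma_i(t)-r(t)|^2\ge\psi_k(t):=\mathbb E\big|r(t)-\mathbb E[r(t)\mid\mathcal A_{t-k\tau}]\big|^2.$$
The function $\psi_k$ has period one and is nondecreasing in $k$. Thus (9) holds with $\Delta_k^2=\int_0^1\psi_k\,dt$.

By reverse martingale convergence, $\psi_k(t)$ tends to the mean-square error of estimating $r(t)$ from $\bigcap_{t'}\mathcal A_{t'}$. This algebra is contained in $\Pi$ by Fact 2, so the limit is at least $\Delta^2$. Monotone convergence completes the proof. ∎

To attain this bound, the followers must learn $\bar r$ and ignore the residual $v=r-\bar r$. The next lemma shows that no small set of signals correlates with $v$.

**Lemma 6.** For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all sufficiently large integers $\ell$ and all finite nonempty $D\subset\mathcal B$ with $\ln\#D\le\varepsilon'\ell$,
$$\mathbb E\max_{a\in D}|\langle v,a\rangle_0|\le\varepsilon\ell.$$

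**Proof.** Fix $\rho\in(0,1)$. Regard $\xi_j=v^\rho(j+\cdot)$ as a finite-valued element of $L^2[0,1]$, with inner product $(\cdot,\cdot)$, and let $\mathcal H_j$ be as in Fact 2. Since $\mathbb E[v(t)\mid\Pi]=0$, we have $\|\mathbb E[\xi_0\mid\Pi]\|\le\rho$. Fact 2 and reverse martingale convergence give an integer $k_0\ge1$ with
$$\mathbb E\big\|\mathbb E[\xi_0\mid\mathcal H_{-k_0}]\big\|\le2\rho.$$
For $0\le j<2\ell$, put $\varphi_j^a=(\chi_0a)(j+\cdot)\in L^2[0,1]$. Its norm is at most $b$. We have
$$\langle v,a\rangle_0=\langle v-v^\rho,a\rangle_0+\sum_j\big(\mathbb E[\xi_j\mid\mathcal H_{j-k_0}],\varphi_j^a\big)+\sum_{k=0}^{k_0-1}M_k^a,$$
where
$$M_k^a=\sum_j\big(\mathbb E[\xi_j\mid\mathcal H_{j-k}]-\mathbb E[\xi_j\mid\mathcal H_{j-k-1}],\varphi_j^a\big).$$
The first two terms contribute at most $b\rho\ell+4b\rho\ell$ to the expected maximum.

For fixed $a$ and $k$, the sum $M_k^a$ consists of $2\ell$ martingale differences bounded by $c=2b(2b+1)$. Hence $\mathbb Ee^{\lambda M_k^a}\le e^{\lambda^2c^2\ell}$ for all real $\lambda$. Summing over $a$ and both signs, and optimizing $\lambda$, gives $\mathbb E\max_a|M_k^a|\le2c\sqrt{\ell\ln(2\#D)}$. Altogether,
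$$\mathbb E\max_{a\in D}|\langle v,a\rangle_0|\le5b\rho\ell+2ck_0\sqrt{\ell\ln(2\#D)}.$$
Choose first $\rho$ small, then $\varepsilon'$ small, and then $\ell$ large. ∎

We now define a finite *run* of the predictor with accuracy $\varepsilon\in(0,1]$. By Lemmas 3 and 6, there are an integer $\ell\ge\tau$ and a finite set $D_1\subset\mathcal B$ with
$$\mathbb E\min_{a\in D_1}\|\bar r-a\|_{2\ell}^2\le\varepsilon^2\ell,\qquad \mathbb E\max_{a\in D_1}|\langle v,a\rangle_0|\le\varepsilon\ell. \tag{10}$$
With $\ell$ fixed, Lemma 3 gives an integer $L\ge1/\varepsilon$ and a finite set $D_2\subset\mathcal B$ such that, for $T=(L+1)\ell$,
$$\ln\#D_2\le\varepsilon^2L,\qquad \mathbb E\min_{a\in D_2}\|\bar r-a\|_T^2\le\varepsilon^2T. \tag{11}$$
Let $D_1^n$ be the set of translates $a(\cdot-n\ell)$, $a\in D_1$. For $a\in D_2$, let $f_n^a$ be an element of $D_1^n$ nearest to $a$ in $\|\cdot\|_{(n)}$. The run applies (5) for $0\le n<L$, with the words $f^a$, uniform weights and $\gamma=\varepsilon$. It lasts for time $T$, and $z,\dot z$ vanish at both ends.

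Let $T_m$ be the duration of the run with $\varepsilon=1/m$. For $m=1,2,\dots$ in turn, perform that run at least once, restarting it each time, until the elapsed time exceeds $(m+1)T_{m+1}$. The concatenated command satisfies Remark 1. Together with (3), it defines the *tuned controller*, a local controller that depends only on $B$, $\tau$ and the law of $r$.

**Theorem 3.** For every stationary reference, on every rooted graph and for all inertias and initial states, the tuned controller satisfies
$$\operatorname{rms}(\sigma_i-\bar r)\le\delta_0+h_i\delta,\qquad \operatorname{rms}(\sigma_i-r)\le\Delta+\delta_0+h_i\delta.$$

**Proof.** By Lemma 2, there is a nonrandom $K$ such that $|y_i-x_n|\le K$ in every run. Consider one run of spacecraft $i$, and move its starting time to zero. The starting times are nonrandom, so (10) and (11) remain valid. The choice of $f^a$ gives
$$\|f_n^a-\bar r\|_{(n)}\le\min_{a'\in D_1^n}\|a'-\bar r\|_{(n)}+2\|a-\bar r\|_{(n)}.$$
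For the random $a$ attaining the minimum in (11), stationarity and (10) therefore yield $\mathbb E\|f^a-\bar r\|_{[L]}^2\le9\varepsilon^2T$. Lemma 4 holds for every path and every word. Applying it to $f^a$ and using the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{n<L}\langle y_i-x_n,\bar r-x_n\rangle_n\le\big(3b^2+\tfrac12K^2+3K\big)\varepsilon T. \tag{12}$$

By (2), $y_i=\bar r+p_{i0}v+q_i$, where
$$q_i=\sum_{j\ge1}p_{ij}(\sigma_j-\bar r)+p_{i0}d_0+d_i.$$
Consequently,
$$\langle y_i-x_n,\bar r-x_n\rangle_n\ge\tfrac12\|x_n-\bar r\|_{(n)}^2-\tfrac12\|q_i\|_{(n)}^2+p_{i0}\langle v,\bar r-x_n\rangle_n.$$
Here $\mathbb E\langle v,\bar r\rangle_n=0$ by (4). The function $x_n$ depends on $r$, but it always lies in the convex hull of $D_1^n$. Thus (10) gives $\mathbb E|\langle v,x_n\rangle_n|\le\varepsilon\ell$. Combining these estimates with (12), (6) and $\ell\le\varepsilon T$, we obtain
$$\mathbb E\|z_i-\bar r\|_T^2\le\mathbb E\|q_i\|_T^2+C\varepsilon T, \tag{13}$$
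with $C$ independent of the run.

Add (13) over successive runs. Their accuracies tend to zero, and the ratio of consecutive end times tends to one. Hence $\operatorname{rms}(z_i-\bar r)\le\operatorname{rms}(q_i)$. Lemma 2 gives $\operatorname{rms}(\sigma_i-z_i)=0$, so
$$\operatorname{rms}(\sigma_i-\bar r)\le\sum_{j\ge1}p_{ij}\operatorname{rms}(\sigma_j-\bar r)+p_{i0}\delta_0+\delta.$$
Lemma 1 proves the first bound, and the triangle inequality proves the second. ∎

**Corollary 1.** For a stationary reference, $\delta=0$ and any $\delta_0>0$,
$$\Delta\ \le\ \inf_{\text{controllers}}\ \sup_{\text{graphs},\,i,\,d_0}\operatorname{rms}(\sigma_i-r)\ \le\ \Delta+\delta_0.$$
The infimum may be taken over local controllers or over general schemes chosen separately for each graph.

**Proof.** Apply Theorem 2 to directed chains of increasing length, and apply Theorem 3. ∎

**Corollary 2.** Let $X$ be a class and let $\delta=0$. The following statements are equivalent.

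(a) $X$ has zero topological entropy.

(b) Some local controller gives $\operatorname{rms}(\sigma_i-r)\le\delta_0$ on every rooted graph, for all $i$, all $r\in X$, all $\delta_0\ge0$ and all $|d_0|\le\delta_0$.

(c) For each $\varepsilon>0$ there is $\delta_0>0$ such that every directed chain admits a general scheme with $\operatorname{rms}(\sigma_i-r)\le\varepsilon$ for all $i$, all $r\in X$ and all $|d_0|\le\delta_0$.

**Proof.** Theorem 1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose that (c) holds and (a) fails. By Fact 1, $X$ carries a stationary law with $\Delta>0$. Take $\varepsilon=\Delta/2$ and the corresponding $\delta_0$. In Theorem 2 choose $k$ with $\Delta_k>\varepsilon$, and consider the chain with $k$ followers. Let $\sigma'$ be the last attitude clipped to $[-B,B]^3$. Clipping cannot increase the error, and the proof of (9) applies to $\sigma'$. Fatou's lemma for bounded functions gives
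$$\Delta_k^2\le\mathbb E\limsup_{T\to\infty}\|\sigma'-r\|_T^2/T\le\varepsilon^2,$$
a contradiction. ∎

**Remark 3.** The limit $\Delta$ does not depend on the size of the delay. Messages, knowledge of the graph and knowledge of the inertias do not improve it. With exact measurements, Theorem 3 also identifies the motion on which the followers agree in mean square: it is $\bar r$, for every graph and every initial state. The lower bounds require $\delta_0>0$, although $\delta_0$ may be arbitrarily small.

## 5. Distributed Adaptive Asymptotic Tracking

Mean-square tracking permits rare large errors, whereas [1] asks for convergence of the attitudes and their derivatives. This section obtains such convergence for *almost periodic* references, that is, uniform limits of finite sums of sinusoids with arbitrary real frequencies. The predictor now has unit gain in the maximum norm.

Let $X_m$ consist of the members of $\mathcal B$ of the form
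$$\sum_{k=1}^m(\alpha_k\cos\lambda_kt+\beta_k\sin\lambda_kt),\qquad |\lambda_k|\le m,\quad|\alpha_k|^2+|\beta_k|^2\le m^2.$$
These sets form an increasing sequence of classes.

**Lemma 7.** For each $m$ there is $W_m$ such that, for all $f,g\in X_m$,
$$\max_{[0,2\tau]}|f-g|_\infty<\max_{[-\tau-W_m,\,-\tau]}|f-g|_\infty+\frac1m.$$

**Proof.** The difference $f-g$ is almost periodic, so it has arbitrarily large approximate periods. Each pair therefore satisfies the inequality for some window length. For a fixed length, the pairs satisfying it form an open set, and these sets increase with the length. Compactness of $X_m\times X_m$ gives a common length. ∎

Take $\ell=\tau$. For $n\ge2$, let $m=m(n)$ be the largest integer $m\le n$ with $W_m\le n\tau/2$. Then $m(n)\to\infty$. Set $x_n=0$ for the finitely many $n$ for which $m(n)$ is undefined. For the others, let $y^c$ be $y$ clipped to $[-B,B]^3$, and put
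$$c_n(f)=\sup_{[n\tau/2-\tau,\ n\tau-\tau]}|y^c-f|_\infty+\frac1m,\qquad f\in X_m.$$
On block $n$ define, separately in each coordinate,
$$U(t)=\inf_{f\in X_m}\{f(t)+c_n(f)\},\qquad x_n=\operatorname{co}(U+\phi)-\phi,\qquad \phi(t)=\tfrac12Bt^2. \tag{14}$$
Here $\operatorname{co}$ denotes the greatest convex minorant on that block. The command is again $z=\sum_n\chi_nx_n$.

**Lemma 8.** On block $n$, the function $x_n$ is $C^1$ with Lipschitz derivative, and
$$|\ddot x_n|_\infty\le B,\qquad |x_n-f|_\infty\le c_n(f)\quad\text{for every }f\in X_{m(n)}.$$

**Proof.** Lemma 7, shift invariance and the triangle inequality give $|f-g|_\infty\le c_n(f)+c_n(g)$ on the block. Work in one coordinate. For each $g\in X_m$ we then have $g-c_n(g)\le U$. Since $g-c_n(g)+\phi$ is convex,
$$g-c_n(g)\le x_n\le U\le g+c_n(g).$$

Put $F=U+\phi$ and $C=\operatorname{co}F$. Both are continuous. The function $F-2\phi$ is an infimum of concave functions and is therefore concave. At an interior point with $C(t)<F(t)$, the function $C$ is locally affine. At an interior point with $C(t)=F(t)$, for small $s$,
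$$C(t+s)+C(t-s)-2C(t)\le F(t+s)+F(t-s)-2F(t)\le2Bs^2.$$
In both cases the upper symmetric second derivative of $C-2\phi$ is nonpositive. By Schwarz's criterion, $C-2\phi$ is concave. Thus $x_n+\phi$ is convex and $x_n-\phi$ is concave. Hence $-B\le\ddot x_n\le B$ in the sense of distributions, which gives the stated regularity. ∎

Taking $f=0$ gives $|x_n|_\infty\le B+1$. The mean value theorem then gives $|\dot x_n|_\infty\le(B+1)/\tau+2B\tau$. So Remark 1 applies, and (3), (14) define a local controller depending only on $B$ and $\tau$.

**Theorem 4.** Let $r\in\mathcal B$ be almost periodic. On every rooted graph, for all inertias and initial states, the controller (3), (14) satisfies
$$\limsup_{t\to\infty}|\sigma_i(t)-r(t)|_\infty\le\delta_0+h_i\delta.$$
With exact measurements, $\sigma_i-r\to0$ and $\dot\sigma_i-\dot r\to0$.

**Proof.** Let $f\in\bigcup_mX_m$. For all large $n$, Lemma 8 applies to $f$. The left endpoints of the observation windows tend to infinity, and clipping does not increase the distance to $f$. Since $z_i(t)$ is a convex combination of the active $x_n(t)$ for $t\ge\tau$,
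$$\limsup_{t\to\infty}|z_i-f|_\infty\le\limsup_{t\to\infty}|y_i-f|_\infty. \tag{15}$$

By the Bochner–Fejér theorem [23], $r$ is a uniform limit of trigonometric polynomials, each of which is a mean of translates of $r$ against a nonnegative kernel of mean one. These polynomials lie in $\mathcal B$, because $\mathcal B$ is closed, convex and shift-invariant. They therefore lie in $\bigcup_mX_m$. Inequality (15) passes to uniform limits, so it holds for $f=r$.

By Lemma 2, the numbers $E_i=\limsup_t|\sigma_i-r|_\infty$ are finite and $\sigma_i-z_i\to0$. From (15) and (2),
$$E_i\le\sum_{j\ge1}p_{ij}E_j+p_{i0}\delta_0+\delta.$$
Lemma 1 gives the bound. When it is zero, the derivatives converge by Barbalat's lemma, since $\ddot\sigma_i-\ddot r$ is bounded. ∎

**Remark 4.** For almost periodic references, Theorem 4 gives the conclusion of Theorem 2 in [1] under any known delay, without the neighbors' velocities or accelerations. Compared with [8], it needs no bound on the number of frequencies, no exchanged estimates and no graph-dependent gains. The observer in [8], on the other hand, is finite-dimensional and converges exponentially.

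## 6. Examples

**Example 1 (a finite dictionary).** Suppose that $r$ is a possibly infinite sum of sinusoids with frequencies in $[0,\Omega]$. Let the absolute values of all scalar coefficients sum to at most $A$, where $A\max(1,\Omega^2)\le B$. Fix a horizon $T=(L+1)\tau$. Use (5) with $\ell=\tau$, $\gamma=1$ and uniform weights on the signals $\pm A\cos\lambda t$ and $\pm A\sin\lambda t$ along each coordinate axis. Let $\lambda$ range over a grid of mesh $T^{-3/2}$. This dictionary has $M=O(T^{3/2})$ entries.

The left side of (7) is affine in $f$. Hence (7) and the proof of Lemma 5 apply to every $f$ in the convex hull of the dictionary, with $\ln M$ in place of $\ln(1/w(f))$. Rounding the frequencies of $r$ gives such an $f$ with $\|f-r\|_T\le A$. With exact measurements, (8) yields
$$\int_0^T|\sigma_i-r|^2dt=O(h_i^2\ln T),$$
independently of the number of sinusoids.

**Example 2 (a tumbling leader).** Off the separatrices, torque-free rigid-body motion is quasi-periodic. If its MRP trajectory lies in $\mathcal B$, that trajectory is almost periodic. Theorem 4 then applies without knowledge of the leader's inertia or angular momentum.

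**Example 3 (two mixing references).** Let $F$ be a smooth $\mathbb R^3$-valued function on the unit tangent bundle of a compact hyperbolic surface. Set $r(t)=F(\Phi_tx)$, with $x$ drawn from Liouville measure and $F$ scaled so that $r\in\mathcal B$.

If $\Phi$ is the horocycle flow, the entropy is zero and Theorem 1(a) applies, although $r$ has no discrete spectrum apart from its mean. If $\Phi$ is the geodesic flow, which is a K-flow, then $\Pi$ is trivial and $\Delta^2=\mathbb E|F-\mathbb EF|^2$. By Theorem 2, for any $\delta_0>0$, distant followers can asymptotically do no better than hold the mean attitude. Both references come from smooth deterministic mixing systems, but only the first can be followed accurately by arbitrarily large networks.

## 7. Conclusions

For references with known bounds and fixed rooted graphs with delay, zero entropy is necessary and sufficient for mean-square tracking that tolerates small reference errors uniformly over the graph. One adaptive controller covers all zero-entropy classes using delayed averages of attitudes. For stationary references, the limiting optimal error is the distance to the Pinsker projection. Almost periodic references can be tracked asymptotically.

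The general controllers establish what is achievable. They use unbounded memory, the universal dictionary is infinite, and no convergence rate is claimed beyond (8) and Example 1. Finite-memory realizations, switching graphs, and references that leave every bounded part of the MRP chart remain to be studied.
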